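# Optimal resetting comparative backtests beyond parametric models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resetting comparative backtest reports time windows on which a bank's risk forecasts were better or worse than the regulator's. We determine the largest long-run number of reports per day that is compatible with time-uniform control of the false discovery rate (FDR). The result covers unbounded scores and every loss model that is closed under conditioning on the past, with forecasts taking countably many values. The optimal rate is that of an oracle who knows the least favourable stationary law compatible with the model and the observed process. Up to an arbitrarily small change of level, one randomized scheme attains this rate under all compatible stationary ergodic laws with loss densities. The scheme is valid in finite samples and can report in real time after a fixed initial batch. For daily reports under unrestricted dynamics, hindsight gives no extra power. For scale models with a known innovation law, dropping the volatility model costs no asymptotic power. With normal innovations and an accurate volatility forecast, daily reports at level $\alpha$ and log-volatility margin $\varepsilon$ need a sample of exact order $\alpha^{-2}\varepsilon^{-4}$.

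## 1 Introduction

Regulators compare a bank's internal forecasts of Value-at-Risk (VaR) or Expected Shortfall (ES) with those of a standard model. Following Fissler, Ziegel and Gneiting (2016) and Nolde and Ziegel (2017), the comparison uses expected scores and ends in a red, yellow or green zone. For ES the score differences are unbounded, and a lower forecast cannot be certified as better without an assumption on the losses (Bahadur and Savage, 1956; Coelho, 2026).

Jiao, Wang and Zhao (2025) assume a parametric time series model. They project a likelihood-based confidence sequence onto the expected score differences and reset the assessment after each red or green report. This controls the FDR uniformly over time, and many of their reports concern a single day. Their approach leaves two questions open.

1. Resetting is meant to reveal changes across market conditions, yet validity requires one parameter to hold throughout. How much of the model is needed?
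2. For a given model, how many reports can any valid scheme make, and can one scheme achieve this without knowing the true process?

We answer the second question for all models that are unchanged by a reset, and use the answer to address the first. The paper makes three contributions.

1. We identify the optimal reporting rate and attain it with one scheme, simultaneously over stationary ergodic laws with loss densities (Theorem 1). The scheme is valid for every process in the model, stationary or not. It needs no likelihood, compactness, mixing condition or bound on the scores. As an application, allowing sufficiently separated structural breaks in a recursive model costs arbitrarily little power (Proposition 1).
2. For daily reports under unrestricted dynamics, we reduce the optimal rate to a one-period formula and show that waiting for later data does not help (Theorem 2). In a scale model with a known innovation law, a regulator with no volatility model matches the Bayesian filter of the true process (Corollary 1).
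3. We give an explicit test for that scale model and determine its sample complexity for normal innovations (Theorem 3). We also show that the guarantee of making no false report, which is available in the parametric model, cannot be retained.

The scheme in Theorem 1 is an existence result, and its power guarantee is asymptotic. It is described in Appendix A. Appendix B contains an additional example, and Appendix C contains all proofs.

### 1.1 Literature review

E-values were brought to forecast comparison by Henzi and Ziegel (2022) and Choe and Ramdas (2024), and to ES backtesting by Wang, Wang and Ziegel (2025). Giacomini and Rossi (2010) study local forecast performance by asymptotic methods. The closest work is Jiao, Wang and Zhao (2025), from which we take the definition of a false report and the uniform FDR criterion. They give no optimality result.

Optimal FDR procedures for a given Bayesian model threshold local error probabilities; see Sun and Cai (2007, 2009), Stephens (2017) and Nie and Wu (2023). Genovese and Wasserman (2004) and Ignatiadis and Wager (2022) treat mixtures that are only partially identified. These papers concern particular models, mostly with independent observations. Here the model is general, the hypotheses depend on past losses, and reports are sequential and irrevocable.

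Our proofs use several existing ideas. Closed convex hulls characterize testability in the theory of Le Cam and Kraft, completed by Larsson, Ruf and Ramdas (2026); see Ryabko (2012) for ergodic hypotheses. Ramdas (2026) assembles sequential tests for iid models from countably many finite-block inequalities. Brandão et al. (2020) exploit closure under conditioning. Duality through coboundaries is standard in ergodic optimization. The weighting of candidates in our scheme follows Even-Dar et al. (2008), and its final supermartingale bound is of the type used by Katsevich and Ramdas (2020). Theorem 3 is related to the honest confidence balls of Li (1989).

## 2 Preliminaries

### 2.1 Score differences and reports

A *scenario* is a filtered probability space with adapted losses $(L_t)_{t\ge1}$ and predictable pairs $\mathbf R_t=(R_t,R_t^*)$ of internal and standard forecasts. Forecasts take values in a fixed countable set, such as whole cents. The regulator observes $X_t=(\mathbf R_t,L_t)$. The filtration $(\mathcal F_t)$ may contain further information.

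Let $Q_t$ be the law of $L_t$ given $\mathcal F_{t-1}$, and let $S$ be a scoring function. For $\mathbf r=(r,r^*)$, put

$$\delta(Q,\mathbf r)=\int\{S(x,r)-S(x,r^*)\}\,Q(\mathrm dx),\qquad \Delta_{s,t}=\frac1{t-s}\sum_{u=s+1}^t\delta(Q_u,\mathbf R_u).$$

We assume that $\delta$ is finite for the laws considered, and write $Y_{s,t}=\operatorname{sign}\Delta_{s,t}\in\{-1,0,1\}$.

Fix a nonempty set $\mathcal W\subseteq\mathbb N$ of window lengths. A *report* is a window $(s,t]$ with $t-s\in\mathcal W$, together with a colour $c=1$ (red) or $c=-1$ (green). It is *false* if $Y_{s,t}\ne c$.

A *scheme* issues reports on disjoint windows and never withdraws them. Unreported dates are yellow. The scheme uses the observations so far and may toss coins that are independent of the scenario. We consider two timings:

- an *immediate* scheme issues a report on $(s,t]$ at date $t$;
- a *retrospective* scheme may also issue it at any later date.

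The resetting test of Jiao, Wang and Zhao (2025) is immediate, with $\mathcal W=\mathbb N$.

Let $N_t$ and $V_t$ count the reports and the false reports issued by date $t$. For $K\in\mathbb N$, define

$$\mathrm{FDR}^K_\infty=\mathbb E\Big[\sup_t\frac{V_t}{N_t\vee K}\Big].$$

The *uniform FDR* is $\mathrm{FDR}^1_\infty$. A scheme with $\mathrm{FDR}^K_\infty\le\alpha$ has uniform FDR at most $\alpha$ if its first $K$ reports are published together.

### 2.2 Resettable models

Let $\Omega$ be the space of paths $((X_t)_{t\ge1},(Y_{s,t})_{t-s\in\mathcal W})$, and let $T$ shift all dates by one. Let $\mathcal G_k$ be generated by $X_1,\dots,X_k$ and the signs $Y_{s,t}$ with $t\le k$. Write $\mathcal H_k$ for the bounded $\mathcal G_k$-measurable functions and $\mathcal H=\bigcup_k\mathcal H_k$. Let $\mathcal H^X$ consist of the functions in $\mathcal H$ that depend only on the observations.

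A *model* $\mathcal P$ is a class of scenarios. Put $\overline{\mathbb E}h=\sup_{\mathcal P}\mathbb Eh$. We call the model *resettable* if, in each of its scenarios,

$$\mathbb E[h\circ T^s\mid\mathcal G_s]\le\overline{\mathbb E}h\quad\text{a.s., for all }s\ge0\text{ and }h\in\mathcal H.\tag{1}$$

This holds whenever the conditional law of the future, given the past, is again a scenario of the model.

**Example 1.** In each of the following models, the forecasts are arbitrary.

(a) *Recursive models.* Here $Q_t=Q(\theta,\zeta_t)$ and $\zeta_{t+1}=\Gamma(\theta,\zeta_t,L_t)$ for given measurable maps $Q$ and $\Gamma$. The parameter $\theta$ and initial state $\zeta_1$ are unknown $\mathcal F_0$-measurable elements of standard Borel spaces. This includes the AR–GARCH model of Jiao, Wang and Zhao (2025) and its semiparametric versions.

(b) *Structural breaks.* In (a), replace $\theta$ by a predictable process $(\theta_t)$ whose changes are at least $m$ dates apart. The first change may occur at any date.

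(c) *Unrestricted dynamics.* Require only that $Q_t\in\mathcal Q$ for all $t$, where $\mathcal Q$ is a Borel set of laws.

Each defining property survives the deletion of the first $s$ dates and conditioning on them. Taking regular conditional laws therefore gives (1).

## 3 Optimal resetting tests

In this section we fix a resettable model $\mathcal P$, the set $\mathcal W$, and one of the two timings.

### 3.1 Compatible laws and the oracle rate

Let $P$ be a stationary law of $(X_t)$. The set of *compatible laws* is

$$\mathcal J(P)=\{J\text{ stationary on }\Omega:\ X\text{ has law }P\text{ under }J,\ \ \mathbb E_Jh\le\overline{\mathbb E}h\text{ for all }h\in\mathcal H\}.$$

These are the stationary members of the closed convex hull of the model that produce the observed process $P$. They may disagree about the unobserved signs.

We call $P$ *regular* if it is stationary and ergodic, $\mathcal J(P)\neq\varnothing$, and its finite-dimensional laws have densities. Densities refer to counting measure for forecasts and Lebesgue measure for losses. Every stationary ergodic scenario of the model with conditional loss densities gives a regular $P$.

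A *block rule* of length $k$ maps $(X_1,\dots,X_k)$ measurably to reports on disjoint windows in $(0,k]$, respecting the timing. For such a rule $\varphi$, let $n_\varphi$ and $v_\varphi$ be its numbers of reports and false reports, divided by $k$. A *rule* is a finite mixture of block rules, possibly of different lengths, with $n_\varphi$ and $v_\varphi$ averaged accordingly. Thus $n_\varphi\in\mathcal H^X$ and $v_\varphi\in\mathcal H$. Define

$$\beta_J(\gamma)=\sup\{\mathbb E_Jn_\varphi:\ \mathbb E_Jv_\varphi<\gamma\,\mathbb E_Jn_\varphi\},\qquad \beta(P,\gamma)=\inf_{J\in\mathcal J(P)}\beta_J(\gamma),$$

with $\sup\varnothing=0$. The number $\beta_J(\gamma)$ is the reporting rate of an oracle who knows $J$. This oracle only has to control a ratio of expectations under that one law.

### 3.2 The optimal reporting rate

Our main result shows that the regulator can match the oracle for the least favourable compatible law and cannot do better.

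**Theorem 1.** *Let $\mathcal P$ be resettable and $\alpha\in(0,1)$.*

*(i) Let $\gamma\in(0,\alpha)$, $\eta=(\alpha-\gamma)/5$ and $K=\lceil1+\eta^{-2}\log(1/\eta)\rceil$. There is a scheme with $\mathrm{FDR}^K_\infty\le\alpha$ in every scenario of $\mathcal P$ such that, under every regular $P$,*

$$\liminf_{t\to\infty}N_t/t\ge\beta(P,\gamma)\quad\text{a.s.}$$

*(ii) Suppose that a scheme has $\mathrm{FDR}^K_\infty\le\alpha$ throughout $\mathcal P$ for some $K$. If $P$ is regular and $\limsup_tP(N_t\ge bt)=1$, then $b\le\beta(P,\gamma)$ for every $\gamma>\alpha$.*

*(iii) For regular $P$, the function $\beta(P,\cdot)$ is continuous except possibly at the level $\inf\{\gamma:\beta(P,\gamma)>0\}$.*

Apart from that one level, $\beta(P,\alpha)$ is therefore exactly the supremum of the attainable rates. Finite-sample validity, continuous monitoring and ignorance of $P$ cause no further asymptotic loss. The batch size $K$ does not depend on the model. Unbounded scores need no separate treatment, because their effect is contained in $\mathcal J(P)$.

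The proof of (i) has two parts. A duality argument bounds the unobserved number of false reports by an observable statistic, with no loss in the limit. A betting scheme then selects among countably many such bounds and reports only as much as its past gains permit.

### 3.3 Structural breaks

Let $\beta$ refer to a recursive model in Example 1(a). Let $\beta^{(m)}$ refer to its version with breaks in Example 1(b).

**Proposition 1.** *If $P$ is regular for the recursive model, then $\beta^{(m)}(P,\gamma)\uparrow\beta(P,\gamma)$ as $m\to\infty$, for every $\gamma\in(0,1)$.*

The breaks may be infinite in number, of any size, and timed in response to past losses. By Theorem 1(ii), $\beta$ also bounds the rate of the likelihood-based test, whose validity excludes breaks.

## 4 Daily comparisons without a model for the dynamics

From now on $\mathcal W=\{1\}$, and we write $Y_t=Y_{t-1,t}$. Stationary processes are extended to all $t\in\mathbb Z$.

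### 4.1 A one-period formula

Consider Example 1(c), where all laws in $\mathcal Q$ have densities. For a forecast pair $\mathbf r$, each $Q\in\mathcal Q$ gives a joint law of $L\sim Q$ and the constant $Y=\operatorname{sign}\delta(Q,\mathbf r)$. Let $\mathcal K_{\mathbf r}$ be the closed convex hull of these joint laws in total variation.

Put $\mathcal I=\sigma(X_{<0},\mathbf R_0)$. A kernel $\kappa(\cdot\mid X_{\le0})$ on $\{-1,0,1\}$ is *admissible* if drawing $Y_0$ from it makes the law of $(L_0,Y_0)$ given $\mathcal I$ belong to $\mathcal K_{\mathbf R_0}$ a.s. Its local error probability is

$$\ell_\kappa=1-\max_{c=\pm1}\kappa(c\mid X_{\le0}).$$

For a random variable $\ell\in[0,1]$, let

$$B(\ell,\gamma)=\sup\{\mathbb Ea:\ a\text{ is a }[0,1]\text{-valued function of }\ell,\ \mathbb E[a\ell]<\gamma\,\mathbb Ea\}.$$

This is the fraction of days obtained by reporting those with the smallest values of $\ell$.

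**Theorem 2.** *Let $P$ be regular for this model, and suppose that $L_0$ has a conditional density given $\mathcal I$. For both timings,*

$$\beta(P,\gamma)=\inf_{\kappa\text{ admissible}}B(\ell_\kappa,\gamma).$$

In particular, immediate schemes are as powerful as retrospective ones. Later data may be informative about today's sign under the true process, but a valid scheme gains no rate from them.

### 4.2 Arbitrary volatility

In the *scale model*, $L_t=\sigma_tZ_t$, where $\sigma_t>0$ is any predictable process. The innovation $Z_t$ is independent of $\mathcal F_{t-1}$ and is distributed as a known variable $Z$ with a density and a finite mean. We write $\delta(\sigma,\mathbf r)$ for the expected score difference under the law of $\sigma Z$.

We assume that score differences are continuous in the loss and grow at most linearly. This holds for the VaR, expectile and VaR–ES scores in the main numerical studies of Jiao, Wang and Zhao (2025).

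**Corollary 1.** *Let $P$ arise from a stationary ergodic scenario of the scale model, and put $\ell^*=\min_{c=\pm1}\mathbb P(Y_0\ne c\mid X_{\le0})$. Then $\beta(P,\gamma)=B(\ell^*,\gamma)$. If $\sigma_0$ is a function of $X_{<0}$ and $Y_0\neq0$ a.s., then $\beta(P,\gamma)=1$ for every $\gamma>0$.*

Hence one immediate scheme is valid for all volatility processes and matches the Bayesian filter of each stationary ergodic one. Under stationary GARCH dynamics without ties, it colours asymptotically all days. Knowledge of the innovation law cannot simply be dropped as well; see Appendix B.

### 4.3 An explicit test and its sample size

Let $\xi=\log|Z|$, and define

$$\rho(x)=\mathbb E\,e^{-(x-\xi)^2/2},\qquad D(u)=\mathbb E\rho(\xi)-\mathbb E\rho(u+\xi).$$

We show in Appendix C that $c_0(u^2\wedge1)\le D(u)\le u^2/2$ for a constant $c_0>0$ that depends only on the law of $Z$.

Let $\widehat\sigma_t$ be any observable predictable volatility forecast, for example that of the standard model. Fix a margin $\varepsilon\in(0,1]$. Call day $t$ *clear* if $\delta(\sigma,\mathbf R_t)$ has the same nonzero sign whenever $|\log(\sigma/\widehat\sigma_t)|\le\varepsilon$. That sign is its proposed colour. Let $t_1<t_2<\cdots$ be the clear days, and put

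$$e_t=\mathbb E\rho(\xi)-\rho\big(\log(|L_t|/\widehat\sigma_t)\big),\qquad a=\alpha c_0\varepsilon^2,\qquad n_0=\lceil100/a^2\rceil.$$

At date $t_j$, the test issues all pending proposals if $j\ge n_0$ and $\sum_{i\le j}e_{t_i}\le aj/2$. Its power depends on the average forecast error

$$\overline D_j=\frac1j\sum_{i\le j}D\big(\log(\sigma_{t_i}/\widehat\sigma_{t_i})\big).$$

**Theorem 3.** *(i) This test has uniform FDR at most $\alpha$ throughout the scale model, for every choice of $(\widehat\sigma_t)$. The probability that $t_{n_0}<\infty$, $\overline D_{n_0}\le a/4$ and nothing is issued at $t_{n_0}$ is at most $0.04$. If there are infinitely many clear days and $\limsup_j\overline D_j<a/2$, then a.s. all but finitely many are reported immediately.*

*For the next two parts, let $Z$ be standard normal, $\varepsilon\le1/10$ and $\alpha\le1/40$. Take constant forecasts $\mathbf r$ such that $\delta(\sigma,\mathbf r)<0$ for $|\log\sigma|\le\varepsilon$ and $\delta(e^{2\varepsilon},\mathbf r)\ge0$. Let $\mathbb P_0$ be the scenario with $\sigma_t\equiv1$.*

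*(ii) Suppose that a scheme has $\mathbb E[V_n/(N_n\vee1)]\le\alpha$ throughout the scale model. Suppose also that, with $\mathbb P_0$-probability at least $1/2$, it has issued a report by date $n$ and at least half of its reports are green. Then $n\ge c_1\alpha^{-2}\varepsilon^{-4}$ for an absolute constant $c_1>0$.*

*(iii) Suppose that a scheme issues a false report with probability at most $\alpha$ throughout the scale model. Then, for every $b>0$,*

$$\limsup_{n\to\infty}\mathbb P_0(\text{at least }bn\text{ green reports by date }n)\le\alpha.$$

With $\widehat\sigma_t\equiv1$, part (i) meets the requirements of (ii) at $n=n_0$. The order $\alpha^{-2}\varepsilon^{-4}$ is therefore exact. Part (iii) explains why the FDR is the appropriate criterion once the volatility model is removed.

## 5 Conclusion

For a resettable model, the long-run power of a resetting comparative backtest is determined by the stationary laws that the observations cannot distinguish. One scheme approaches this limit with a finite-sample guarantee. The characterization also shows what individual assumptions contribute. Excluding widely separated breaks adds almost no asymptotic power. In a scale model with known innovations, a volatility model is unnecessary for matching the Bayesian filter.

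Our results concern the resetting test and not the overall test of a single growing window. Efficient implementations of Theorem 1 for particular models, and their performance on data, remain to be studied.

## Appendix A. Additional technical details

We construct the scheme of Theorem 1(i). Call $g\in\mathcal H^X$ a *certificate* for $f\in\mathcal H$ if

$$\overline{\mathbb E}[f-g+u\circ T-u]\le0\quad\text{for some }u\in\mathcal H.$$

**Lemma A.1.** *For regular $P$, the set $\mathcal J(P)$ is convex and is compact in the topology generated by $J\mapsto\mathbb E_Jh$, $h\in\mathcal H$. For every $f\in\mathcal H$,*

$$\max_{J\in\mathcal J(P)}\mathbb E_Jf=\inf\{\mathbb E_Pg:\ g\text{ is a certificate for }f\}.\tag{2}$$

*Moreover,*

$$\beta(P,\gamma)=\sup\Big\{\mathbb E_Pn_\varphi:\ \max_{J\in\mathcal J(P)}\mathbb E_J[v_\varphi-\gamma n_\varphi]<0\Big\}.\tag{3}$$

**Lemma A.2.** *There is a sequence of candidates $(\varphi_i,g_i)_{i\ge1}$, where $\varphi_i$ is a rule and $g_i$ is a certificate for $v_{\varphi_i}$, with the following property. Whenever $P$ is regular and $0<b<\beta(P,\gamma)$, some $i$ satisfies $\mathbb E_Pn_{\varphi_i}>b$ and $\mathbb E_Pg_i<\gamma\,\mathbb E_Pn_{\varphi_i}$.*

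For each candidate, fix $u_i$ such that $h_i=v_{\varphi_i}-g_i+u_i\circ T-u_i$ has $\overline{\mathbb E}h_i\le0$. Choose $k_i$ at least as large as all block lengths of $\varphi_i$ and such that $g_i,h_i\in\mathcal H_{k_i}$. Let $M_i\ge1$ bound $|g_i|$, $|u_i|$ and $|h_i|$.

**Time grid.** Divide time into consecutive *stages* $m=1,2,\dots$. Stage $m$ has $m$ *epochs*, and each epoch has $m$ *segments* of $m$ dates. Candidate $i$ is *active* in stage $m$ if $\max(i,k_i,M_i)\le m^{1/4}$. All sums over $i$ below are over active candidates. Put

$$d_m=\log\frac{3m^3(m+1)}\eta,\quad \epsilon_m=5\sqrt{\frac{d_m}m},\quad \lambda_m=\frac{\eta}{2(1+m^{1/4}+3\epsilon_m)},\quad w_m=\frac{\lambda_m}{m^4(m+1)}.$$

**Gains.** Suppose that epoch $j$ of stage $m$ is $(s_0,s_0+m^2]$. At its end, compute

$$\widehat n_{ij}=\frac1{m^2}\sum_{s=s_0}^{s_0+m^2-k_i}n_{\varphi_i}\circ T^s,\qquad \widehat g_{ij}=\frac1{m^2}\sum_{s=s_0}^{s_0+m^2-k_i}g_i\circ T^s,$$

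$$G_{ij}=\widehat n_{ij}-\epsilon_m-\eta^{-1}(\widehat g_{ij}-\gamma\widehat n_{ij}+2\epsilon_m)_+.$$

The gain $G_{ij}$ rewards reports and penalizes any excess of the certified error over the level $\gamma$. Note that $|\lambda_mG_{ij}|\le1/2$.

**Weights.** Within the stage, define

$$C_{ij}=\prod_{l=1}^j(1+\lambda_mG_{il}),\qquad E_j=1+w_m\sum_iC_{ij},\qquad p_{ij}=\frac{w_mC_{i,j-1}}{E_{j-1}},\qquad p_j=\sum_ip_{ij}.$$

**Reports.** If no candidate is active, report nothing. Otherwise, do the following independently in each segment of epoch $j$.

1. Draw a candidate $i$ with probability $p_{ij}/p_j$. Draw a block rule from the mixture $\varphi_i$, and let $k$ be its length.
2. Draw a residue modulo $k$ uniformly. Apply the block rule to each block $(s,s+k]$ such that $s$ has this residue and $(s,s+k_i]$ lies in the segment. Call its outputs *proposals*.
3. Issue each proposal, as soon as it is made, independently with probability $p_j$.

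The reported windows are disjoint. The weights use only earlier epochs, so the scheme is immediate whenever its block rules are.

## Appendix B. An additional example

**Example B.1.** Let $\mathcal W=\{1\}$, and let the model be the union of the normal scale model and a Student scale model with finite mean. This union is resettable. Suppose that the losses are iid Student, the bank reports their true VaR at level $p>1/2$, and the standard forecast is a larger constant. Use the score $(1-p)r+(x-r)_+$.

Under this scenario $J_0$, every red report is false. The same observed law $P$ arises from a scenario $J_1$ with normal innovations and iid inverse-gamma variances. For normal innovations, $\delta(\sigma,\mathbf r)\to(r^*-r)(p-1/2)>0$ as $\sigma\to\infty$. Green is therefore false whenever $\sigma_t$ exceeds some $\bar\sigma$.

By the monotone likelihood ratio property, $J_1(\sigma_t>\bar\sigma\mid X)$ is at least its value $c_*>0$ at $L_t=0$. Under $(J_0+J_1)/2\in\mathcal J(P)$, either colour is thus false with conditional probability at least $c_*/2$. Hence $\beta(P,\gamma)=0$ for $\gamma\le c_*/2$. In the Student scale model alone, $\beta(P,\gamma)=1$ by Corollary 1.

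## Appendix C. Proofs for all results

### Proof of Lemma A.1

Let $p(f)$ denote the right side of (2). For $J\in\mathcal J(P)$, stationarity gives $\mathbb E_Jf\le p(f)$. Constant certificates give $p(f)\le\overline{\mathbb E}f$. Thus $p$ is finite, and it is sublinear because $\overline{\mathbb E}$ is.

Let $\Lambda$ be a linear functional on $\mathcal H$ with $\Lambda\le p$. It has three properties.

- Since $\Lambda h\le\overline{\mathbb E}h\le\sup h$, it is positive and $\Lambda1=1$.
- Since $p(\pm g)\le\pm\mathbb E_Pg$, it equals $\mathbb E_P$ on $\mathcal H^X$.
- Since $p(\pm(u-u\circ T))\le0$, it is shift invariant.

Fix $k$ and one of the finitely many values $y$ of the signs generating $\mathcal G_k$. The set function $A\mapsto\Lambda\mathbf 1\{(X_1,\dots,X_k)\in A,\,Y=y\}$ is nonnegative, finitely additive and dominated by a marginal of $P$. It is therefore countably additive. By uniform approximation with simple functions and Kolmogorov's extension theorem, $\Lambda=\mathbb E_J$ for some $J\in\mathcal J(P)$.

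Thus $\mathcal J(P)$ is exactly the set of linear functionals dominated by $p$. This set is convex, and it is compact by Tychonoff's theorem. The Hahn–Banach theorem provides a member with $\Lambda f=p(f)$, proving (2).

In (3), the inequality $\ge$ is immediate. For the reverse, let $0<b<\beta(P,\gamma)$. The open sets $\{J:\mathbb E_J[v_\varphi-\gamma n_\varphi]<0\}$, taken over rules with $\mathbb E_Pn_\varphi>b$, cover $\mathcal J(P)$. Choose a finite subcover, given by $\varphi^1,\dots,\varphi^r$.

The vectors $(\mathbb E_J[v_{\varphi^l}-\gamma n_{\varphi^l}])_{l\le r}$ form a compact convex set disjoint from $[0,\infty)^r$. Strict separation gives probability weights whose inner product with each of these vectors is negative. The corresponding mixture of the $\varphi^l$ is feasible in (3) and has rate above $b$. ∎

### Proof of Lemma A.2

A retrospective block rule is a measurable map into a finite set. An immediate block rule is a finite sequence of such maps, one for each date, where we discard any report that overlaps an earlier one.

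Fix a countable generating algebra on each finite power of the observation space. Under any $P$, these maps can be approximated in probability by maps measurable with respect to those algebras. Taking rational mixture weights gives a countable set $\Phi$ of rules.

Changing a block rule on an observable event of probability $\epsilon$ changes $\mathbb E_Pn_\varphi$ and every $\mathbb E_Jv_\varphi$, $J\in\mathcal J(P)$, by at most $\epsilon$. Hence the supremum in (3) may be restricted to $\Phi$.

For $\varphi\in\Phi$ and $k,M\in\mathbb N$, consider the certificates for $v_\varphi$ that belong to $\mathcal H_k$ and are bounded by $M$. The space $L^1$ of the reference measure for $(X_1,\dots,X_k)$ is separable. These certificates therefore have a countable subset that is weak-$*$ dense among them in $L^\infty$. Since $P$ has densities, this subset gives the same infimum of $\mathbb E_Pg$.

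Enumerate all resulting pairs $(\varphi,g)$. The list does not depend on $P$, and (2) and (3) give the required property. ∎

### Proof of Theorem 1

**Step 1: bounds within an epoch.** Fix epoch $j$ of stage $m$ and an active candidate $i$. Split the sum of $h_i\circ T^s$ over $s_0\le s\le s_0+m^2-k_i$ into $k_i$ residue classes. By (1), each class is a sum of at most $m^2$ supermartingale differences bounded by $M_i$. By Azuma's inequality, it exceeds $M_im\sqrt{2d_m}$ with probability at most $e^{-d_m}$.

The terms involving $u_i$ telescope, and $k_iM_i\le\sqrt m$. Outside these exceptional events, we therefore have

$$\frac1{m^2}\sum_{s=s_0}^{s_0+m^2-k_i}v_{\varphi_i}\circ T^s\le\widehat g_{ij}+\frac2{\sqrt m}+\sqrt{\frac{2d_m}m}.\tag{4}$$

Let $N'$ and $V'$ count the proposals and the false proposals in the epoch. Condition on the whole path in $\Omega$, which fixes the weights. A segment that uses candidate $i$ makes on average $\sum_sn_{\varphi_i}\circ T^s$ proposals, where the sum is over $s$ with $(s,s+k_i]$ in the segment. The same identity holds for false proposals and $v_{\varphi_i}$. Over the epoch, these sums omit at most $mk_i$ of the indices in (4).

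The $m$ segments contribute independent counts in $[0,m]$. By Hoeffding's inequality, each of $-N'$ and $V'$ exceeds its conditional mean by $m^2\sqrt{d_m/(2m)}$ with probability at most $e^{-d_m}$. Since $d_m\ge1$, outside all exceptional events,

$$p_jN'\ge m^2\sum_ip_{ij}(\widehat n_{ij}-\epsilon_m),\qquad p_jV'\le m^2\sum_ip_{ij}(\widehat g_{ij}+\epsilon_m).\tag{5}$$

There are at most $\sqrt m+2\le3m$ exceptional events per epoch. Their total probability over all epochs is at most $\sum_m3m^2e^{-d_m}=\eta$.

Write $\overline G_j=\sum_ip_{ij}G_{ij}$. Then (5) implies

$$p_jN'\ge m^2\overline G_j,\qquad p_j\{N'-\eta^{-1}(V'-\gamma N')\}\ge m^2\overline G_j.\tag{6}$$

The first inequalities in (5) and (6) use only the coins, and not the model.

**Step 2: the error budget.** We have $E_j=E_{j-1}(1+\lambda_m\overline G_j)$. Hence

$$\lambda_m\sum_{l\le j}\overline G_l\ge\log E_j-\log E_0.\tag{7}$$

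The definitions also give

$$E_j\ge1,\qquad \frac{m^2\log E_0}{\lambda_m}\le\frac1{m(m+1)},\qquad p_j=1-\frac1{E_{j-1}}\le\log E_{j-1}.$$

Let $\widetilde N_t$ and $\widetilde V_t$ count the proposals and the false proposals made by date $t$, each weighted by its probability of being issued. Suppose that (5) holds in all epochs, and let $t$ lie in epoch $j$ of stage $m$. We bound the contributions to $\widetilde N_t-\eta^{-1}(\widetilde V_t-\gamma\widetilde N_t)$ using (6) and (7).

- Each earlier stage $m'$ contributes at least $-1/\{m'(m'+1)\}$.
- The completed epochs of stage $m$ contribute at least $m^2p_j/\lambda_m-1/\{m(m+1)\}$.
- The current epoch has at most $m^2$ proposals, and so contributes at least $-m^2p_j/\eta$.

Since $\lambda_m\le\eta$, the total is at least $-1$. Thus, with probability at least $1-\eta$,

$$\widetilde V_t\le(\gamma+\eta)\widetilde N_t+\eta\quad\text{for all }t.\tag{8}$$

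**Step 3: validity.** Condition on everything except the coins that decide whether proposals are issued. Consider a proposal issued with probability $\pi$. Let $I$ indicate that it is issued, and put $z=\mathbf 1\{\text{it is false}\}-\gamma-2\eta$. Since $|z|\le1$,

$$\mathbb Ee^{\eta zI}=1+\pi(e^{\eta z}-1)\le e^{\pi\eta(z+\eta)}.$$

Consequently,

$$\exp\big(\eta\{V_t-(\gamma+2\eta)N_t\}-\eta\{\widetilde V_t-(\gamma+\eta)\widetilde N_t\}\big)$$

is a nonnegative supermartingale starting at one. By Ville's inequality, it stays below $1/\eta$ with probability at least $1-\eta$. Together with (8), this gives, with probability at least $1-2\eta$,

$$V_t\le(\gamma+2\eta)N_t+\eta+\eta^{-1}\log(1/\eta)\le(\gamma+3\eta)(N_t\vee K)\quad\text{for all }t.$$

Since $V_t\le N_t$ always holds, $\mathrm{FDR}^K_\infty\le\gamma+5\eta=\alpha$.

**Step 4: power.** Let $P$ be regular and $0<b<\beta(P,\gamma)$. Take $i$ from Lemma A.2. This candidate is active in all large stages. We first claim that, a.s.,

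$$\sum m^2\big(|\widehat n_{ij}-\mathbb E_Pn_{\varphi_i}|+|\widehat g_{ij}-\mathbb E_Pg_i|\big)=o(t),\tag{9}$$

where the sum is over the epochs completed by date $t$ in which $i$ is active.

To see this, let $f$ be $n_{\varphi_i}$ or $g_i$, and put $f_l=l^{-1}\sum_{s<l}f\circ T^s-\mathbb E_Pf$. For fixed $l$, the contribution of $f$ in one epoch is at most the sum of $|f_l|\circ T^s$ over that epoch plus a constant. There are $o(t)$ epochs. By Birkhoff's theorem, the upper limit of the total contribution divided by $t$ is at most $\mathbb E_P|f_l|$. This tends to zero as $l\to\infty$, proving (9).

The gain $G_{ij}$ is Lipschitz in $(\widehat n_{ij},\widehat g_{ij},\epsilon_m)$. Also $\epsilon_m\to0$ and $\mathbb E_Pg_i<\gamma\,\mathbb E_Pn_{\varphi_i}$. Hence (9) gives $t^{-1}\sum m^2G_{ij}\to\mathbb E_Pn_{\varphi_i}>b$.

The gains of this fixed candidate are bounded uniformly over stages. Apply (7) with $j=m$, and use $E_m\ge w_mC_{im}$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Since $\lambda_m\asymp m^{-1/4}$, we obtain

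$$\sum_{j\le m}\overline G_j\ge\sum_{j\le m}G_{ij}-\lambda_m\sum_{j\le m}G_{ij}^2+\frac{\log w_m-\log E_0}{\lambda_m}=\sum_{j\le m}G_{ij}-o(m).$$

By the Borel–Cantelli lemma, the first inequality in (6) fails only finitely often. The length of the current stage is $o(t)$. Therefore $\liminf_t\widetilde N_t/t\ge b$ a.s. The strong law for the independent coins gives $N_t-\widetilde N_t=o(t)$ a.s. Letting $b\uparrow\beta(P,\gamma)$ proves (i).

**Step 5: the upper bound.** Assume $b>0$, and fix $\gamma>\alpha$ and $J\in\mathcal J(P)$. Choose $t$ such that $n=\lceil bt\rceil\ge K$ and $\pi_t=P(N_t\ge n)>\alpha/\gamma$.

If the scheme is immediate, keep its first $n$ reports up to date $t$, or all of them if there are fewer. If it is retrospective, keep all reports issued by date $t$ with probability $n/(N_t\vee n)$, and keep none otherwise. Both operations respect the timing.

In both cases, the expected number of reports kept is at least $n\pi_t$ under $P$. The bound on $\mathrm{FDR}^K_\infty$ shows that the expected number of false reports kept is at most $\alpha n$ in every scenario. After averaging over the coins, the number of false reports kept belongs to $\mathcal H_t$. The same bound therefore holds under $J$.

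Each realization of the coins gives a block rule of length $t$. The mean of a bounded random vector in $\mathbb R^2$ lies in the convex hull of its values. Hence some rule $\varphi$ satisfies $\mathbb E_Jn_\varphi\ge n\pi_t/t$ and $\mathbb E_Jv_\varphi\le\alpha n/t$. This gives $\beta_J(\gamma)\ge b\pi_t$. Letting $\pi_t\to1$ along a subsequence proves (ii).

**Step 6: continuity.** By (3), $\beta(P,\cdot)$ is nondecreasing and left continuous. Suppose that $\beta(P,\gamma)>0$. Take a rule $\varphi_0$ for which the maximum in (3) equals $-c<0$, and let $0<\epsilon<c$. If $\varphi$ is feasible at level $\gamma+\epsilon$, then $(1-\epsilon/c)\varphi+(\epsilon/c)\varphi_0$ is feasible at level $\gamma$. Thus

$$\beta(P,\gamma)\ge(1-\epsilon/c)\,\beta(P,\gamma+\epsilon).$$

This gives right continuity wherever $\beta(P,\cdot)$ is positive, and proves (iii). ∎

### Proof of Proposition 1

Let $\mathcal J_m$ be the set of compatible laws for the model with breaks. These sets are compact, decrease in $m$, and contain $\mathcal J(P)$. Hence $\beta^{(m)}$ increases in $m$ and is at most $\beta$. Let $\overline{\mathbb E}$ refer to the model without breaks.

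Take $h\in\mathcal H_k$ with $0\le h\le1$, a scenario with breaks, and a date $s$. Build a scenario without breaks that starts from $(\theta_{s+1},\zeta_{s+1})$. It copies the given scenario until the next break. From then on it keeps the old parameter and uses fresh randomness and constant forecasts. Breaks are predictable, so it has the required conditional laws. It follows that

$$\mathbb E[h\circ T^s]\le\overline{\mathbb E}h+\mathbb P(\theta_{s+1},\dots,\theta_{s+k}\text{ are not all equal}).$$

Each break affects at most $k$ values of $s$. Averaging over $0\le s<n$ and letting $n\to\infty$ shows that $\mathbb E_Jh\le\overline{\mathbb E}h+k/m$ for all $J\in\mathcal J_m$. Therefore $\bigcap_m\mathcal J_m=\mathcal J(P)$.

Let $\varphi$ be feasible in (3) for the model without breaks. The compact sets $\{J\in\mathcal J_m:\mathbb E_J[v_\varphi-\gamma n_\varphi]\ge0\}$ decrease to the empty set, so they are empty for large $m$. Then $\beta^{(m)}(P,\gamma)\ge\mathbb E_Pn_\varphi$. Taking the supremum over $\varphi$ completes the proof. ∎

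### Proof of Theorem 2

Immediate rules are also retrospective. It suffices to prove $\ge$ for immediate rules and $\le$ for retrospective rules.

*Lower bound.* Let $J\in\mathcal J(P)$, and put $\kappa=J(Y_0\in\cdot\mid X_{\le0})$. The set $\mathcal K_{\mathbf r}$ is closed and convex in a separable $L^1$ space. Among laws with densities, it is therefore defined by countably many inequalities $\int f\,\mathrm d\mu\le0$ with bounded measurable $f$.

For each such $f$ and each event $A\in\sigma(X_1,\dots,X_{k-1})$, conditioning on $\mathcal F_{k-1}$ gives

$$\overline{\mathbb E}\big[\mathbf 1_A\mathbf 1\{\mathbf R_k=\mathbf r\}f(L_k,Y_k)\big]\le0.$$

The same inequality holds under $J$. Stationarity and martingale convergence give $\mathbb E_J[f(L_0,Y_0)\mid\mathcal I]\le0$ a.s. on $\{\mathbf R_0=\mathbf r\}$. There are countably many pairs $(\mathbf r,f)$, so $\kappa$ is admissible.

Let $a$ be feasible in $B(\ell_\kappa,\gamma)$, and let $c^*$ be a colour maximizing $\kappa(c\mid X_{\le0})$. Then $\mathbb E_J[a\mathbf 1\{Y_0\ne c^*\}]=\mathbb E[a\ell_\kappa]<\gamma\,\mathbb Ea$.

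Approximate $(a,c^*)$ in probability by finitely valued functions of $(X_{-l},\dots,X_0)$. Draw one uniform variable $U$. At each date $l+1,\dots,k$, report the approximate colour if $U$ is below the approximate value of $a$. This is a finite mixture of immediate block rules. As the approximation improves and $k/l\to\infty$, its two rates tend to $\mathbb Ea$ and $\mathbb E[a\ell_\kappa]$. Hence $\beta_J(\gamma)\ge B(\ell_\kappa,\gamma)$.

*Upper bound.* Let $\kappa$ be admissible. Define a stationary law $J$ by drawing $X\sim P$ and then drawing the signs independently, with $Y_t\sim\kappa(\cdot\mid X_{\le t})$. Under $J$, earlier signs carry no information about $(X_t,Y_t)$ beyond $X_{<t}$. The law $\mu_t$ of $(L_t,Y_t)$ given $(X_{<t},\mathbf R_t)$ belongs to $\mathcal K_{\mathbf R_t}$. After modification on a null set, we may assume that it does so for every history.

We show that $J\in\mathcal J(P)$. For each $\mathbf r$, fix a sequence of finite mixtures of the generating laws that is dense in $\mathcal K_{\mathbf r}$. Given $\epsilon>0$, build a scenario by drawing an auxiliary past $X_{\le0}$ from $P$ and then proceeding as follows at each date $t\ge1$.

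1. Draw $\mathbf R_t$ from its $P$-conditional law given $X_{<t}$.
2. Take the first listed mixture within total variation distance $\epsilon$ of $\mu_t$.
3. Draw a component $Q_t\in\mathcal Q$ of this mixture, and then draw $L_t\sim Q_t$.

With $\mathbf R_t$ and $Q_t$ included in $\mathcal F_{t-1}$, this scenario belongs to the model. Coupling one date at a time shows that its law on $\mathcal G_k$ is within $k\epsilon$ of $J$. Letting $\epsilon\downarrow0$ gives $\mathbb E_Jh\le\overline{\mathbb E}h$ for all $h\in\mathcal H$.

Now take any retrospective block rule of length $k$, and let $a_t$ indicate a report on day $t$. Given all of $X$, that report is false with probability at least $\ell_\kappa\circ T^t$. With $\bar a=k^{-1}\sum_{t\le k}a_t\circ T^{-t}$, stationarity gives

$$\mathbb E_Jn_\varphi=\mathbb E\bar a,\qquad \mathbb E_Jv_\varphi\ge\mathbb E[\bar a\,\ell_\kappa].$$

These relations extend to mixtures, and we may replace $\bar a$ by $\mathbb E[\bar a\mid\ell_\kappa]$. Hence $\beta_J(\gamma)\le B(\ell_\kappa,\gamma)$. ∎

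### Proof of Corollary 1

We first recall why scale mixtures are identifiable (cf. Teicher, 1961). The function $z\mapsto\mathbb E|Z|^z$ is continuous on $0\le\operatorname{Re}z\le1$, analytic in the interior, and not identically zero. By Schwarz reflection, it cannot vanish on a segment of the imaginary axis. The characteristic function of $\log|Z|$ is therefore nonzero on a dense set. It follows that the law of $\sigma Z$, for $\sigma$ independent of $Z$, determines the law of $\sigma$.

Condition on $\mathcal I$. Write $\mathbf r=\mathbf R_0$, let $\pi$ be the true conditional law of $\sigma_0$, and let $\mu^*$ be that of $(L_0,Y_0)$. Then $\mu^*\in\mathcal K_{\mathbf r}$, so the true filter is admissible.

Take any $\mu\in\mathcal K_{\mathbf r}$ with the same loss marginal as $\mu^*$. It is a total variation limit of finite mixtures with mixing laws $\pi_n$. The corresponding laws of $\log|L|$ converge. Since $\log\sigma=\log|L|-\log|Z|$, the sequence $(\pi_n)$ is tight on $(0,\infty)$. Identifiability gives $\pi_n\to\pi$ weakly.

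For a Borel set $A$, the map $\sigma\mapsto\mathbb P(\sigma Z\in A)$ is continuous because $Z$ has a density. The map $\sigma\mapsto\delta(\sigma,\mathbf r)$ is continuous by dominated convergence. For $c=\pm1$, the portmanteau theorem for upper semicontinuous functions gives

$$\mu(A\times\{y\ne c\})\le\int\mathbb P(\sigma Z\in A)\,\mathbf 1\{c\,\delta(\sigma,\mathbf r)\le0\}\,\pi(\mathrm d\sigma)=\mu^*(A\times\{y\ne c\}).$$

Hence $\ell_\kappa\le\ell^*$ a.s. for every admissible $\kappa$, and Theorem 2 gives $\beta(P,\gamma)=B(\ell^*,\gamma)$. Under the additional assumptions, $\ell^*=0$. ∎

### Proof of Theorem 3

Let $\chi$ be the characteristic function of $\xi$, and let $\phi$ be the standard normal density. Since $e^{-x^2/2}=\int e^{i\omega x}\phi(\omega)\,\mathrm d\omega$,

$$D(u)=\int(1-\cos\omega u)\,|\chi(\omega)|^2\phi(\omega)\,\mathrm d\omega.$$

Thus $D$ is continuous, positive away from zero, and at most $u^2/2$. The ratio $D(u)/u^2$ has a positive limit at zero, and $D$ has a positive limit at infinity. This proves the existence of $c_0$.

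*(i)* Put $U_t=\log(\sigma_t/\widehat\sigma_t)$. Given $\mathcal F_{t-1}$, the variable $e_t$ has mean $D(U_t)$ and variance at most $1/4$. Clear days are predictable. Hence

$$M_j=\sum_{i\le j}\{D(U_{t_i})-e_{t_i}\}$$

is a martingale with $\mathbb EM_j^2\le j/4$, where terms with $t_i=\infty$ are zero. Doob's inequality on dyadic ranges gives

$$\mathbb E\sup_{j\ge n_0}\frac{|M_j|}j\le\sum_{l\ge0}\frac{\sqrt{2^{l+1}n_0}}{2^ln_0}\le\frac5{\sqrt{n_0}}\le\frac a2.$$

A false proposal has $|U_t|>\varepsilon$, and so $D(U_t)\ge c_0\varepsilon^2$. When the test issues reports at $t_j$, we have $N_{t_j}=j$ and

$$\frac{V_{t_j}}{N_{t_j}}\le\frac{\overline D_j}{c_0\varepsilon^2}\le\frac{a/2+M_j/j}{c_0\varepsilon^2}.$$

Taking the supremum and then the expectation bounds the uniform FDR by $a/(c_0\varepsilon^2)=\alpha$.

If $\overline D_{n_0}\le a/4$ and nothing is issued at $t_{n_0}$, then $M_{n_0}<-an_0/4$. By Chebyshev's inequality, this has probability at most $4/(a^2n_0)\le0.04$. The last assertion follows because $M_j/j\to0$ a.s.

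*(ii)* Put $\tau=e^{4\varepsilon}-1$, so that $\tau\le5\varepsilon\le1/2$. For $q\in(0,1/2]$, let $\mathbb P_q$ be the scenario with iid variances $\sigma_t^2=1+W_t$. Here $W_t=\tau$ with probability $q$, and $W_t=-\tau q/(1-q)$ otherwise. Then $|W_t|\le1/2$, $\mathbb EW_t=0$ and $\mathbb EW_t^2\le2q\tau^2$.

A Gaussian integral gives the $\chi^2$ divergence of one loss from the standard normal law:

$$\chi^2=\mathbb E(1-W_1W_2)^{-1/2}-1\le(\mathbb EW_1^2)^2\le4q^2\tau^4.$$

We used $(1-z)^{-1/2}\le1+z/2+z^2$ for $|z|\le1/4$. By Pinsker's inequality, the laws of the first $n$ observations under $\mathbb P_q$ and $\mathbb P_0$ satisfy

$$\mathrm{TV}\le\sqrt{2n}\,q\tau^2.\tag{10}$$

The ratio of the high-variance density to the low-variance density is everywhere at least $1/\sqrt3>1/2$. Given the observations and the coins, the events $\{W_t=\tau\}$ are therefore independent and have probabilities at least $q/2$. On $\{W_t=\tau\}$ we have $\sigma_t=e^{2\varepsilon}$, so a green report for day $t$ is false.

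Take $q=20\alpha$, and suppose that $n\le1/(32q^2\tau^4)$. By (10), the event in the statement has $\mathbb P_q$-probability at least $1/4$. The FDR at date $n$ under $\mathbb P_q$ is then at least $\frac14\cdot\frac12\cdot\frac q2>\alpha$, a contradiction. Hence $n>1/(32q^2\tau^4)\ge c_1\alpha^{-2}\varepsilon^{-4}$.

*(iii)* Take $q=n^{-3/4}$, so that (10) tends to zero. Let $A_n$ be the event of at least $bn$ green reports by date $n$. The conditional independence above gives

$$\alpha\ge\mathbb P_q(V_n\ge1)\ge\mathbb P_q(A_n)\{1-(1-q/2)^{bn}\}=\mathbb P_0(A_n)-o(1).\qquad∎$$

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27.

Brandão, F. G. S. L., Harrow, A. W., Lee, J. R. and Peres, Y. (2020). Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Transactions on Information Theory* 66.

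Choe, Y. J. and Ramdas, A. (2024). Comparing sequential forecasters. *Operations Research* 72.

Coelho, R. (2026). Comparing tail forecasts: the number of exceedances is the sample size. arXiv:2610.40366.

Even-Dar, E., Kearns, M., Mansour, Y. and Wortman, J. (2008). Regret to the best vs. regret to the average. *Machine Learning* 72.

Fissler, T., Ziegel, J. F. and Gneiting, T. (2016). Expected Shortfall is jointly elicitable with Value at Risk: implications for backtesting. *Risk*; arXiv:1507.00244.

Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Annals of Statistics* 32.

Giacomini, R. and Rossi, B. (2010). Forecast comparisons in unstable environments. *Journal of Applied Econometrics* 25.

Henzi, A. and Ziegel, J. F. (2022). Valid sequential inference on probability forecast performance. *Biometrika* 109.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *Journal of the American Statistical Association* 117.

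Jiao, Z., Wang, Q. and Zhao, Y. (2025). Comparative e-backtesting. arXiv:2511.05840, revised version.

Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Annals of Statistics* 48.

Larsson, M., Ruf, J. and Ramdas, A. (2026). A complete characterization of testable hypotheses. arXiv:2601.05217.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics* 17.

Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

Nolde, N. and Ziegel, J. F. (2017). Elicitability and backtesting: perspectives for banking regulation. *Annals of Applied Statistics* 11.

Ramdas, A. (2026). A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752.

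Ryabko, D. (2012). Testing composite hypotheses about discrete ergodic processes. *TEST* 21.

Stephens, M. (2017). False discovery rates: a new deal. *Biostatistics* 18.

Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *Journal of the American Statistical Association* 102.

Sun, W. and Cai, T. T. (2009). Large-scale multiple testing under dependence. *Journal of the Royal Statistical Society, Series B* 71.

Teicher, H. (1961). Identifiability of mixtures. *Annals of Mathematical Statistics* 32.

Wang, Q., Wang, R. and Ziegel, J. (2025). E-backtesting. *Management Science*.
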